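# The generic identifiability threshold of multi-set low-rank factorizations with partially shared entities

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a multi-set low-rank factorization with partially shared entities, each of several data matrices (views) mixes a subset of the rows of one structured factor matrix with its own unshared components. We determine, to within one, how many shared components can be identified. The structure may be any irreducible complex algebraic variety, and the row subsets are arbitrary. We assume generic factors, mixing matrices of full column rank, more rows than components in each view, and no linear relation forced among the rows of a view. A minimum over partitions of the views defines an integer $R^\star$. Suppose that $R^\star\neq3$. With fewer than $R^\star$ shared components, the shared factor of every view is unique up to column scaling and permutation. With $R^\star$ components there are finitely many solutions, and with more there are infinitely many. An example shows that the exception is necessary. For monomial structures, including Khatri–Rao products, $R^\star$ is a combinatorial function of the exponents. The proof rests on an exact formula for the rank of the Jacobian and on a multi-view trisecant lemma: generic local identifiability of $R+1$ components implies generic uniqueness of $R$ components.**

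***Index Terms*—tensor, canonical polyadic decomposition, canonical correlation analysis, coupled decomposition, monomial, generic uniqueness, trisecant lemma.**

## I. Introduction

Many data fusion problems lead to factorizations of the form

$$\mathbf X^{(n)}=[\mathbf M^{(n)},\mathbf C^{(n)}]\,\mathbf S^{(n)T}\in\mathbb C^{I_n\times K_n},\qquad \mathbf M^{(n)}=\mathbf D^{(n)}\mathbf M,\qquad n\in\{1,\dots,N\}. \tag{1}$$

The $R$ columns of the shared factor $\mathbf M$ belong to a known structure set $\mathcal M$. The known matrix $\mathbf D^{(n)}$ selects the rows seen in view $n$, and $\mathbf C^{(n)}\in\mathbb C^{I_n\times Q_n}$ holds unstructured interference. With $\mathbf M=\mathbf A\odot\mathbf B$, the model includes the canonical polyadic decomposition (CPD), coupled CPD, and CPD with a different fiber sampling pattern in each group of slices. With unstructured $\mathbf M$, it is generalized canonical correlation analysis (GCCA) with missing rows.

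Sørensen and Sidiropoulos [1] proposed (1) as a common framework for these problems and singled out identifiability as the main open issue. Their conditions are sufficient, come with algebraic algorithms, and are checked numerically for each set of dimensions. They leave the basic question unanswered: given the structure, the sharing pattern and the amount of interference, how many shared components can be identified?

### A. Overview of known identifiability results

*1) One view:* If a structured column has $\kappa$ degrees of freedom apart from scale, then $R\le I_1-1-\kappa$ columns are generically determined by their span. This is the trisecant lemma [2], which Domanov and De Lathauwer [3] turned into a general tool for source separation.

*2) Several views without structure:* Only $\mathrm{range}(\mathbf M)$ can then be identified. Fully shared rows are treated in [4]. For missing rows and no interference, the answer is a count over partitions that goes back to Lovász [5] and Whiteley [6]; see also [7]. These results use that $\mathbf M$ is a generic matrix, and they do not apply to structured columns.

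*3) Several views with structure:* Besides [1], there are sufficient conditions for coupled CPD [8], for fiber sampling [9], [10], and for coupled models whose unshared terms are themselves CPDs [11]. To our knowledge, no matching necessary and sufficient count is known for arbitrary sharing patterns, even for Khatri–Rao structure without interference. The difficulty is that all views contain the same true columns, so their equations can be dependent in ways that a parameter count does not reveal.

### B. Organization and contributions of the paper

The remainder of this section fixes notation and the standing assumptions (2). Section II describes two ways in which the equations of different views become dependent and proves that, for $R\ne3$, there are no others. This gives an exact formula for the generic rank of the Jacobian (Theorem 2.2). Section III proves that full Jacobian rank for $R+1$ components implies uniqueness for $R$ components (Theorem 3.1). Together these give the main result, Theorem 3.2: under (2), and if $R^\star\neq3$, the generic factorization is unique for $R<R^\star$, has finitely many solutions for $R=R^\star$, and has infinitely many for $R>R^\star$. Section IV evaluates $R^\star$ for monomial structures. The results concern identifiability, and no recovery algorithm is claimed.

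Three ideas are adapted from elsewhere. Differentiating a generic linear dependence is standard in rigidity theory [12]. The passage from $R+1$ to $R$ has an analogue for secant varieties [13]. The use of principal minors in Appendix A follows the projective reconstruction theorem of Hartley and Schaffalitzky [14] (see also [15]), which we need for non-generic projections.

### C. Notation

Matrices are bold, $\odot$ is the Khatri–Rao product, and $(a)_+=\max(a,0)$. Put $\mathcal N=\{1,\dots,N\}$, $V_n=\mathbb C^{I_n}$ and $V=\bigoplus_nV_n$.

Let $E=\bigoplus_nE_n$ be any space with one block per view. A subscript $\mathcal A\subseteq\mathcal N$ denotes projection onto the blocks in $\mathcal A$. A vector $\lambda\in\mathbb C^N$ acts by $(\lambda u)_n=\lambda_nu_n$, and it is *invertible* if it has no zero entry. We write $F(u)=\{\lambda u:\lambda\in\mathbb C^N\}$.

For a subspace $T\subseteq E$, the set $\{\lambda:\lambda T\subseteq T\}$ is a unital subalgebra of $\mathbb C^N$. It therefore consists of the vectors that are constant on the parts of a partition of $\mathcal N$. We call these parts the *components* of $T$, and $T$ is the direct sum of its projections onto them. We call $T$ *connected* if it has one component. The projection of $T$ onto a component is connected.

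### D. Generic uniqueness

We assume that, for every $n$,

$$\begin{cases}\mathcal M\text{ is an irreducible variety and }\mathbf D^{(n)}\mathcal M\text{ spans }V_n, &\text{(2a)}\\ \mathbf S^{(n)}\text{ has full column rank}, &\text{(2b)}\\ R+Q_n<I_n. &\text{(2c)}\end{cases}$$

Condition (2a) excludes finite alphabets, and (2b) is the standing assumption of [1]. A view violating (2c) generically has full row rank and carries no information. "Generic" means that the columns of $\mathbf M$ and the matrices $\mathbf C^{(n)}$ avoid a proper subvariety of their parameter space.

Two factorizations with the same $R$ and $Q_n$ are *equivalent* if, for every $n$, their matrices $\mathbf M^{(n)}$ agree up to column scaling and permutation. The factorization is *unique* if all others are equivalent to it. The permutations of two views generically agree when the views share two rows whose ratio is not constant on $\mathcal M$. Assembling $\mathbf M$ from its scaled submatrices is a separate step, treated by graph connectivity in [1, App. B].

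Let $\mathcal V\subseteq V$ be the closure of the set of vectors $(\lambda_n\mathbf D^{(n)}m)_n$ with $m\in\mathcal M$ and $\lambda\in\mathbb C^N$. The true columns give generic points $x_1,\dots,x_R\in\mathcal V$, up to an irrelevant block scaling. Put $U_n=\mathrm{range}[\mathbf M^{(n)},\mathbf C^{(n)}]$ and $U=\bigoplus_nU_n$. A *candidate* is a point $y\in\mathcal V\cap U$ with no zero block. Under (2), $U_n=\mathrm{range}(\mathbf X^{(n)})$ has dimension $R+Q_n$, so every shared column of every alternative factorization gives a candidate.

Two standard facts are used throughout. First, each property considered below is constructible, so it either holds generically or fails generically. The outcome does not change when the $x_r$ are permuted, and we refer to this as *symmetry*. Second, at a generic parameter value, any solution of a linear system with rational coefficients extends to a local holomorphic family of solutions.

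## II. A counting formula for local identifiability

In this section $R\geq1$ is arbitrary and only (2a) is needed. Let $T_r\supseteq F(x_r)$ be the tangent space of $\mathcal V$ at $x_r$. A bar denotes the image in $E=V/U$, whose blocks have dimensions $d_n=(I_n-R-Q_n)_+$. Define

$$\kappa(\mathcal A)=\dim\mathcal V_{\mathcal A}-|\mathcal A|,\qquad \rho_R(\mathcal A)=\dim\bar T_{r,\mathcal A}, \tag{3}$$

where $\mathcal V_{\mathcal A}$ is the closure of the projection of $\mathcal V$. By symmetry, $\rho_R(\mathcal A)$ does not depend on $r$. Each set $\mathcal A$ of views is itself a model of the form (1), with tangent spaces $T_{r,\mathcal A}$. We omit the argument when $\mathcal A=\mathcal N$.

Thus $\kappa$ is the number of unknowns in one column, and $\rho_R$ is the rank of the Jacobian of the equations $y\in U$ at a true column. Since $\dim T_1=\kappa+N$,

$$\dim(T_1\cap U)=N+\kappa-\rho_R. \tag{4}$$

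### A. Two sources of dependence

A set $\mathcal S$ of views cannot supply more independent equations than the $\kappa(\mathcal S)$ unknowns that it sees. The second source of dependence is that several views may be parts of one small view.

Let $w(\mathcal B)$ be the least dimension of a subspace $G\subseteq V_{\mathcal B}$ that contains an invertible block rescaling of each generic $x\in\mathcal V_{\mathcal B}$. The rescaling solves a linear system, so it can be chosen as a rational function $g(x)$. Put

$$c_R(\{n\})=d_n,\qquad c_R(\mathcal B)=(w(\mathcal B)-R)_+\quad\text{for }|\mathcal B|\ge2,$$

and define

$$\delta_R=\min\Big\{\kappa(\mathcal S)+\sum_jc_R(\mathcal B_j)\Big\}. \tag{5}$$

The minimum is over all partitions of $\mathcal N$ into a possibly empty set $\mathcal S$ and any number of nonempty sets $\mathcal B_j$. Clearly $\delta_R\le\kappa$, and $\delta_R$ is nonincreasing in $R$.

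Fix a minimizing partition and impose the following conditions on a point $y\in\mathcal V$ near $x_1$:

- $y_{\mathcal S}\in F(x_{1,\mathcal S})$, which is $\kappa(\mathcal S)$ equations;
- $y_n\in U_n$ for each singleton $\mathcal B_j=\{n\}$, which is $d_n$ equations;
- $g(y_{\mathcal B})y_{\mathcal B}\in\mathrm{span}_r\{g(x_{r,\mathcal B})x_{r,\mathcal B}\}$ for each larger set $\mathcal B=\mathcal B_j$.

The last condition is $c_R(\mathcal B)$ equations, because a minimal $G$ is spanned by the vectors $g(x)x$. All conditions hold at $x_1$, and together they imply $y\in U$. Hence the candidates near $x_1$ form a set of dimension at least $N+\kappa-\delta_R$. By (4), $\rho_R\le\delta_R$.

If $\delta_R<\kappa$, there are infinitely many such candidates modulo block scaling. They come from points of $\mathcal M$, since $x_1$ is generic. Under (2), each of them can replace $x_1$ in (1).

### B. There are no other dependencies

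We now prove $\rho_R\ge\delta_R$ for $R\ne3$. Suppose first that all $Q_n=0$. Views with $I_n\le R$ contribute to neither side and are discarded. Then $U=F(x_1)\oplus\dots\oplus F(x_R)$.

*1) Reduction to connected groups of views:* A *flex at $x_j$* is a vector $v\in T_j\cap U$. Write it as $v=\sum_rs_r(v)x_r$ with $s_r(v)\in\mathbb C^N$. If $T'\subseteq T_j$ is a subspace that depends only on $x_j$, then

$$s_r(v)\,\bar T_r\subseteq\bar T'\qquad\text{for all }v\in T'\cap U\text{ and }r\ne j. \tag{6}$$

Indeed, move $x_r$ with velocity $\xi\in T_r$, keep the other columns fixed, and extend $v$ holomorphically in $T'\cap U$. The derivative of $v$ lies in $T'$ and equals $s_r(v)\xi$ modulo $U$.

Let $\mathcal S$ be the set of views $n$ in which every flex at $x_1$ satisfies $v_n\in\mathbb Cx_{1,n}$. If $R=1$, then $\mathcal S=\mathcal N$ and $\rho_1=\kappa\geq\delta_1$. So let $R\ge2$, and put

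$$T'=\{v\in T_1:v_{\mathcal S}\in F(x_{1,\mathcal S})\}.$$

This space has dimension $N+\kappa-\kappa(\mathcal S)$ and contains $T_1\cap U$. By (4), $\dim\bar T'=\rho_R-\kappa(\mathcal S)$. By symmetry in $x_2,\dots,x_R$, the coefficient $s_2(v)$ of a generic flex is nonzero in every view outside $\mathcal S$. Hence (6) gives

$$\rho_R\ge\kappa(\mathcal S)+\rho_R(\mathcal S^c)=\kappa(\mathcal S)+\sum_j\rho_R(\mathcal B_j), \tag{7}$$

where the $\mathcal B_j$ are the components of $\bar T_{1,\mathcal S^c}$.

Call a model *connected* if $\bar T_1$ is connected, and *flexible* if it has a flex at $x_1$ with invertible $s_2$. Each model $\mathcal B_j$ is both. By (7), it remains to prove that a connected flexible model satisfies

$$w(\mathcal N)\le R+\rho_R. \tag{8}$$

*2) Merging the views of a connected flexible model:* By (6) and symmetry, for $j\ne r$ there is an invertible $\mu^{jr}$ with $\mu^{jr}\bar T_r=\bar T_j$. If $\lambda\bar T_r\subseteq\bar T_j$, then $\lambda(\mu^{jr})^{-1}$ preserves $\bar T_j$, so $\lambda\in\mathbb C\mu^{jr}$ by connectedness. Consequently $\mu^{jr}$ is unique up to a scalar and depends rationally on the columns. Moreover, $\mu^{jr}\mu^{rl}\propto\mu^{jl}$, where $\mu^{jj}$ is the all-ones vector. By (6), every flex at $x_j$ has the form

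$$v\equiv\sum_{r\ne j}\sigma_r\,\mu^{jr}x_r\pmod{F(x_j)}\qquad\text{with scalars }\sigma_r. \tag{9}$$

The key fact is the following lemma, proved in Appendix A.

**Lemma 2.1:** In a connected flexible model with $R\ge4$, the vector $\mu^{12}$ depends, up to a scalar, only on $x_1$ and $x_2$.

Let $R\ge4$, and write $\mu^{jr}\propto\nu(x_j,x_r)$. Fix a generic $z\in\mathcal V$ and put $g(x)=\nu(z,x)$. The product rule for $\mu$ gives $\mu^{jr}\propto g(x_j)^{-1}g(x_r)$. If $N=1$, this holds with $g=1$ for every $R\ge2$.

Put $\tilde x=g(x)x$, $\tilde T_r=g(x_r)T_r$ and $P=\mathrm{span}(\tilde x_1,\dots,\tilde x_R)$. Let $G$ be the span of the vectors $\tilde x$ over all generic $x\in\mathcal V$. A flex (9) at $x_1$ with $\sigma_2\ne0$ shows that

$$\tilde x_2\in\tilde T_1+\mathrm{span}(\tilde x_3,\dots,\tilde x_R).$$

The right-hand side does not depend on $x_2$, so $G\subseteq\tilde T_1+P$. Thus $\dim\bar G\le\rho_R$. By (9), we also have $G\cap U\subseteq F(x_1)+P$, and by symmetry $G\cap U\subseteq F(x_2)+P$. The spaces $F(x_r)$ are independent, so $G\cap U\subseteq P$. This proves (8).

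For $R=2$, inequality (8) is proved in Appendix B.

*3) Adding interference:* We use Rado's theorem [16] in the following form. If one generic vector is chosen from each of the subspaces $L_1,\dots,L_m$, then their span has dimension

$$\min_{J\subseteq\{1,\dots,m\}}\Big\{\dim\sum_{i\in J}L_i+m-|J|\Big\}.$$

The annihilator of $U_n$ is spanned by $d_n$ generic vectors in the annihilator of $\mathrm{range}(\mathbf M^{(n)})$, and $\rho_R$ is the rank of their restrictions to $T_1$. Let $\rho^0_R$ denote the rank without interference, and put $d(\mathcal J)=\sum_{n\in\mathcal J}d_n$. Then

$$\rho_R=\min_{\mathcal J\subseteq\mathcal N}\{\rho^0_R(\mathcal J^c)+d(\mathcal J)\}. \tag{10}$$

Apply the interference-free result to $\mathcal J^c$, and add the views in $\mathcal J$ as singletons. This gives $\rho_R\ge\delta_R$.

Theorem 2.2 collects the results of this section.

**Theorem 2.2:** Assume (2a). Generically $\rho_R\le\delta_R$, with equality if $R\ne3$ or $N=1$. If (2) holds and $\delta_R<\kappa$, then a generic model (1) has infinitely many inequivalent factorizations.

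For $R\neq3$, the minimum (5) can therefore also be evaluated by one rank computation at a random point.

## III. From local to global uniqueness

### A. A multi-view trisecant lemma

Full Jacobian rank does not exclude distant candidates. We now show that a margin of one component does. The argument uses the next lemma, proved in Appendix C. In $\rho_{R+1}$, the numbers $Q_n$ are unchanged.

**Lemma 3.0:** Assume (2) and $R\ge2$. If generically $\mu\bar T_2=\bar T_1$ for some invertible $\mu$, then $\rho_{R+1}<\rho_R$.

Assume (2) and $\rho_R=\kappa$. Consider the set of all tuples $(x_1,\dots,x_R,\{\mathbf C^{(n)}\},y)$ in which $y$ is a candidate. Only the irreducible components that project densely to the parameter space matter for generic data. Let $\mathcal Z$ be one of them. At a generic point of $\mathcal Z$, write

$$y_n=\sum_rs_{r,n}x_{r,n}+\mathbf C^{(n)}t_n. \tag{11}$$

Put $\mathcal J=\{n:t_n\ne0\}$ and $\mathcal N_r=\{n\notin\mathcal J:s_{r,n}\ne0\}$.

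Let $T_y\subseteq V$ be the space of velocities of $y$ along $\mathcal Z$. It contains $F(y)$ and has dimension at most $\kappa+N$. This is true even if $y$ is a singular point of $\mathcal V$. By generic smoothness, every variation of the parameters lifts to $\mathcal Z$. Differentiating (11) shows that $\bar T_y$ contains $E_{\mathcal J}$ and every $s_r\bar T_r$.

The sets $\mathcal A_r=\mathcal N_r\setminus(\mathcal N_1\cup\dots\cup\mathcal N_{r-1})$ partition $\mathcal J^c$. Projecting away $\mathcal J,\mathcal A_1,\mathcal A_2,\dots$ in turn gives

$$\kappa\ \ge\ \dim\bar T_y\ \ge\ d(\mathcal J)+\sum_r\rho_R(\mathcal A_r)\ \ge\ \rho_R=\kappa. \tag{12}$$

Equality holds throughout, for any ordering of the columns.

*1) Finiteness:* The first equality gives $\dim T_y=\kappa+N$ and $T_y\cap U=F(y)$. A velocity of $y$ with fixed parameters lies in $T_y\cap U$. The generic fibers of $\mathcal Z$ therefore have dimension $N$, so there are finitely many candidates up to block scaling.

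*2) Candidates contain no interference:* Assume from now on that $\rho_{R+1}=\kappa$. Rank is subadditive over views, and $\rho_{R+1}(\{n\})\le d_n-1$. Hence

$$\kappa=\rho_{R+1}\le d(\mathcal J)-|\mathcal J|+\sum_r\rho_R(\mathcal A_r)=\kappa-|\mathcal J|.$$

So $\mathcal J$ is empty.

*3) Candidates do not mix columns:* Suppose that, after relabeling, $\mathcal A=\mathcal N_1\cap\mathcal N_2$ is nonempty. The last equality in (12) implies $\rho_R(\mathcal N_1)+\rho_R(\mathcal N_1^c)=\rho_R$. Thus the indicator vector of $\mathcal N_1$ preserves each $\bar T_r$. The same holds for $\mathcal N_2$, and hence for $\mathcal A$.

By the middle equality in (12), the vectors of $\bar T_y$ supported on $\mathcal N_1$ form a space of dimension at most $\rho_R(\mathcal N_1)$. This space must be $s_1\bar T_1$. It contains $s_2\bar T_{2,\mathcal A}$, so $s_2\bar T_{2,\mathcal A}=s_1\bar T_{1,\mathcal A}$. Lemma 3.0, applied to the views in $\mathcal A$, now gives

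$$\kappa=\rho_{R+1}\le\rho_{R+1}(\mathcal A)+\rho_R(\mathcal A^c)<\rho_R(\mathcal A)+\rho_R(\mathcal A^c)=\kappa.$$

This is a contradiction. So every block of every candidate is a multiple of a true column of that view. We have proved the following result, which has no exceptional value of $R$.

**Theorem 3.1:** Assume (2). If $\rho_R=\kappa$, then a generic model (1) has finitely many inequivalent factorizations. If $\rho_{R+1}=\kappa$, then each block $y_n$ of each candidate is a multiple of a column of $\mathbf M^{(n)}$, and the factorization is unique.

### B. The identifiability threshold

Let $R^\star$ be the largest $R\geq 1$ with $\delta_R=\kappa$, or zero if there is none. It depends only on $\mathcal M$, the $\mathbf D^{(n)}$ and the $Q_n$. Since $\rho_R$ is nonincreasing in $R$, Theorems 2.2 and 3.1 yield the main result.

**Theorem 3.2:** Consider a generic model (1) satisfying (2), and suppose that $R^\star\ne3$. Then

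$$\begin{cases}R<R^\star&\Rightarrow\ \text{the factorization is unique},\\ R=R^\star&\Rightarrow\ \text{there are finitely many inequivalent factorizations},\\ R>R^\star&\Rightarrow\ \text{there are infinitely many inequivalent factorizations}.\end{cases}$$

If $R^\star=3$, the last implication still holds, and the first two hold with $2$ in place of $R^\star$.

The middle case cannot be settled by the count alone. For a single $I\times J$ CPD view without interference, $R^\star=(I-1)(J-1)+1$. At $R=R^\star$ the decomposition is unique for $I=2$, whereas for $I=J=3$ the span of five generic rank-one matrices contains a sixth.

If each view would be identifiable in the absence of interference, the margin can be reduced from one component to one equation.

**Corollary 3.3:** Assume (2) and $R\le I_n-1-\kappa(\{n\})$ for all $n$. A generic model (1) has finitely many inequivalent factorizations if and only if

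$$d(\mathcal J)\ge\kappa-\kappa(\mathcal J^c)\qquad\text{for all nonempty }\mathcal J\subseteq\mathcal N. \tag{13}$$

If all these inequalities are strict, the factorization is unique.

*Proof:* If (13) fails, then $\delta_R<\kappa$. Conversely, Theorem 2.2 for one view gives $\rho^0_{R+1}(\{n\})=\kappa(\{n\})$. So, without interference, the only flexes at $x_1$ are those in $F(x_1)$, and $\rho_R^0(\mathcal A)=\kappa(\mathcal A)$ for all $\mathcal A$. By (10), condition (13) implies $\rho_R=\kappa$.

Now consider (11). By Theorem 3.1 for one view without interference, $y_n$ is a multiple of a true column for each $n\notin\mathcal J$. Varying only the matrices $\mathbf C^{(n)}$ therefore gives velocities $v\in T_y$ with $v_{\mathcal J^c}\in F(y_{\mathcal J^c})$ whose images fill $E_{\mathcal J}$. Since $\dim T_y=\kappa+N$, the point $y$ is generic in $\mathcal V$. Such velocities thus span at most $\kappa-\kappa(\mathcal J^c)$ dimensions modulo $F(y)$. Strictness in (13) forces $\mathcal J=\emptyset$. ∎

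## IV. Monomial structures

### A. A combinatorial form of the count

Let $\mathcal M$ be the closure of the set of vectors with entries $z^{\alpha_i}$, where $z\in(\mathbb C\setminus\{0\})^\ell$ and $\alpha_i\in\mathbb Z^\ell$. This covers Khatri–Rao products of any order and Vandermonde structure in any dimension. Let $\Omega_n$ be the set of exponents in view $n$. Condition (2a) says that no exponent is repeated within a view. We claim that

$$\begin{aligned}\kappa(\mathcal A)&=\dim\mathrm{span}\{\alpha-\alpha':\alpha,\alpha'\in\Omega_n,\ n\in\mathcal A\},\\ w(\mathcal B)&=\min_{t_n\in\mathbb Z^\ell}\Big|\bigcup_{n\in\mathcal B}(\Omega_n+t_n)\Big|.\end{aligned} \tag{14}$$

The first formula is the rank of the logarithmic Jacobian of the ratios within views.

For the second, clear denominators so that the entries $g_n$ of $g$ are nonzero Laurent polynomials in $z$. The span of the vectors $g(x)x$ has the same dimension as the span of the functions $g_nz^\alpha$ with $\alpha\in\Omega_n$. That dimension is at least the number of their distinct lexicographic leading monomials. This number is $|\bigcup_n(\Omega_n+t_n)|$, where $z^{t_n}$ is the leading monomial of $g_n$. The choice $g_n=z^{t_n}$ attains the bound.

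### B. Illustrative examples

*1) Nested Khatri–Rao views:* As in [1, Table III], let $N=2$ and $R=10$. Both views see all $I$ rows of $\mathbf A$, and they see nested sets of $J_1<J_2$ rows of $\mathbf B$. For the sizes in Table I, Corollary 3.3 applies. Provided that $d_1\ge1$ and $d_2>J_2-J_1$, the factorization is generically unique if

$$Q_1+Q_2\le I(J_1+J_2)-2R-I-J_2+1. \tag{15}$$

One further interferer leaves finitely many solutions, and two leave infinitely many.

TABLE I. Total interference $Q_1+Q_2$ for which uniqueness is guaranteed when $R=10$.

| $(I,J_1,J_2)$ | (5,5,6) | (5,5,7) | (6,6,7) | (6,6,8) | (7,7,8) |
|---|---|---|---|---|---|
| [1, Table III] | 22 | 25 | 40 | 43 | 61 |
| Bound (15) | 25 | 29 | 46 | 51 | 71 |

*2) Coupled CPD with shared and unshared factors:* Let $\mathbf M^{(n)}=\mathbf A\odot\mathbf B^{(n)}$, where $\mathbf A$ has $I\ge2$ rows and the unrelated matrices $\mathbf B^{(n)}$ have $J_n\ge2$ rows. Put $e_n=(I-1)J_n+1-R-Q_n$. Then

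$$\delta_R=\kappa\iff e_n\ge0\text{ for all }n\quad\text{and}\quad\sum_ne_n\ge I-1. \tag{16}$$

To see this, note that $\kappa(\mathcal S)=I-1+\sum_{n\in\mathcal S}(J_n-1)$ for nonempty $\mathcal S$, and that $d_n=(e_n+J_n-1)_+$. Partitions in which all $\mathcal B_j$ are singletons therefore give exactly the conditions in (16).

For $|\mathcal B|\ge2$, put $b=\sum_{n\in\mathcal B}(J_n-1)$. In any union of translates, the exponents of the $\mathbf B$-variables have affine dimension at least $b$. They take at least $b+1$ values, each with at least $I$ points above it. Thus $w(\mathcal B)\ge I(b+1)$. If all $e_n\ge0$, this gives $c_R(\mathcal B)\ge b+I-1$, so such sets impose no further condition.

For $N=2$, $I=J_n=5$ and $Q_n=10$, the example in [1] certifies $R=6$. Here $R^\star=9$, so the factorization is generically unique for $R\le8$ and has infinitely many solutions for $10\le R\le14$.

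*3) Views with no common row and no visible structure:* Let $\mathbf A$ and $\mathbf B$ have $I\ge3$ rows each, with $I$ prime. View $n$ sees the $I$ products $a_ib_{i+n}$, with indices modulo $I$. Let $2\le N\le I$ and $Q_n=Q$. No two views share a row, and $\mathbf D^{(n)}\mathcal M$ is all of $V_n$.

By (14), $\kappa(\{n\})=I-1$, and $\kappa(\mathcal A)=2I-2$ for $|\mathcal A|\ge2$. Translates of two different sets $\Omega_n$ share at most one point. For $R<I$, a pair of views thus has $c_R\ge2I-1-R$, which is at least the cost of two singletons. A larger set has $c_R\ge3I-3-R\ge\kappa$. It follows that

$$R^\star=\Big(I-Q-\Big\lceil\frac{2I-2}{N}\Big\rceil\Big)_+.$$

For example, with $I=31$, $N=10$ and $Q=4$, every $\mathbf M^{(n)}$ is generically unique for $R\le20$.

*4) The exception at $R=3$ is necessary:* Let $\mathbf A$ and $\mathbf B$ have three rows each. Take as views the four contiguous $2\times2$ blocks of $ab^T$, without interference. With $p_i=a_{i+1}/a_i$ and $q_j=b_{j+1}/b_j$, view $(i,j)$ is proportional to $(1,p_i)\otimes(1,q_j)$, and $\kappa=4$.

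For $R=3$, singletons cost one and $\kappa(\mathcal S)\ge|\mathcal S|$. Also, $w(\mathcal B)\ge6$ for $|\mathcal B|\ge2$, and $w(\mathcal N)\ge7$. Hence $\delta_3=4$ and $R^\star=3$.

Nevertheless, there is a curve of candidates. Choose Möbius functions $p_i(t)$ and $q_j(t)$ that take the three true values at three common nodes. After clearing denominators, each view is a vector polynomial of degree at most two in $t$. It therefore lies in the span of its values at the nodes, which are the true columns.

## V. Conclusion

Under (2), and when $R^\star\ne3$, the count (5) decides exactly whether a generic multi-set factorization has finitely many solutions. It also determines the largest uniquely identifiable number of shared components to within one. This holds for every irreducible structure and every sharing pattern, and the count is combinatorial for monomial structures. A full description of the case $R^\star=3$, a general uniqueness test at $R=R^\star$, and efficient recovery near the threshold remain open.

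## Appendix A: Proof of Lemma 2.1

*1) Removing one column:* This step is valid for any connected flexible model with $R\ge2$. Fix $x_1,\dots,x_{R-1}$ and put $E'=V/\bigoplus_{j<R}F(x_j)$. For $j<R$, let $L_j\subseteq E'$ be the image of $T_j$, and let $u_j(x_R)\in E'$ be the image of $\mu^{jR}x_R$. The vector $u_j$ has no zero block, and $E=E'/F(u_j)$.

By flexibility and (9), $L_j\cap F(u_j)=\mathbb Cu_j$. Thus

$$L_j/\mathbb Cu_j\cong\bar T_j,\qquad p:=\dim L_j=\rho_R+1. \tag{17}$$

Modulo $\mathbb Cu_j$, the differential of $x_R\mapsto u_j(x_R)$ is $\xi\mapsto\mu^{jR}\bar\xi$, which is onto $\bar T_j$. So the multiples of the vectors $u_j(x)$, for $x$ near $x_R$, fill a neighborhood of $u_j(x_R)$ in $L_j$. In particular, every vector of $L_1$ near $u_1$ has an invertible block rescaling in each $L_j$.

We will show that $L_2=\nu L_1$ for an invertible $\nu$ when $R\ge4$. Since $L_1$ and $L_2$ do not involve $x_R$, it follows that $\mu^{21}\propto\nu$ is independent of $x_R$. By symmetry it is independent of each of $x_3,\dots,x_R$, which is the lemma.

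*2) Reduction to one dependence:* For each view, choose $\dim E_n+1$ generic functionals in $E_n^*$, called rows, and restrict them to $\bar T_1$. Consider a minimal dependent set of rows, and let $\mathcal A$ be the set of views occurring in it.

Each of its rows is generic in some $E_n^*$ and lies in the span of the others. The span of the set therefore contains the restriction of all of $E_n^*$ for $n\in\mathcal A$. So the set has $\rho_R(\mathcal A)+1$ rows. By minimality, $\bar T_{1,\mathcal A}$ is connected.

These sets $\mathcal A$ link all views, since otherwise $\bar T_1$ would split. Also, $\mu^{12}$ restricts to the corresponding vector of the model $\mathcal A$. It is therefore enough to treat each $\mathcal A$ separately.

We may thus assume that there are rows $\gamma^0_a\in E^*_{n(a)}$, $1\le a\le p$, that involve every view and span $\bar T_1^*$. Their unique dependence has coefficients $c_a\ne0$ for all $a$. We regard them as functionals on $E'$ that vanish on $F(u_1)$.

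*3) The determinants agree:* For variable rows $\gamma_a\in(E'_{n(a)})^*$, let $P_j(\gamma)$ be the determinant of their restrictions to $L_j$, in a fixed basis. It is linear in each row.

At $\gamma^0$, the matrix for $L_1$ has corank one, with left kernel spanned by $c$ and right kernel spanned by $u_1$. The derivative of $P_1$ with respect to $\gamma_a$ is thus a nonzero multiple of $c_au_{1,n(a)}$, and is nonzero for every $a$.

This makes $P_1$ irreducible. Indeed, two nonconstant factors would involve disjoint sets of rows. If one vanished at $\gamma^0$, so would the derivatives with respect to the rows of the other.

At a zero of $P_1$ near $\gamma^0$, the rows annihilate a vector of $L_1$ near $u_1$. They also annihilate its block rescaling in $L_j$, so $P_j$ vanishes there. Hence $P_1$ divides $P_j$. The degrees are equal, and $P_j\not\equiv0$ by symmetry. Thus $P_1$, $P_2$ and $P_3$ are proportional. The existence of $L_3$ is where $R\ge4$ is used.

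*4) Two of three cyclic products agree:* For generic $\gamma$, let $\pi_{j,1},\dots,\pi_{j,p}$ be the basis of $L_j$ dual to the rows. The vector $\pi_{1,b}$ spans the common kernel of the rows other than $b$, which at $\gamma^0$ is $\mathbb Cu_1$. So it has no zero block, and by symmetry neither has $\pi_{j,b}$.

Take a second tuple $\gamma'$ of variable rows and put $h^j_{ab}=\gamma'_a(\pi_{j,b})$. A principal minor of $(h^j_{ab})$ equals $P_j(\gamma'')/P_j(\gamma)$, where $\gamma''$ is obtained by replacing the corresponding rows of $\gamma$ with those of $\gamma'$. These minors do not depend on $j\in\{1,2,3\}$. Hence, for distinct $a,b,c$, neither do

$$h^j_{aa},\qquad h^j_{ab}h^j_{ba},\qquad h^j_{ab}h^j_{bc}h^j_{ca}+h^j_{ac}h^j_{cb}h^j_{ba}. \tag{18}$$

The product of the two terms in the last expression is also independent of $j$. So the three rational functions $h^j_{ab}h^j_{bc}h^j_{ca}$ of $(\gamma,\gamma')$ are roots of one quadratic equation. Two of them coincide. By symmetry in $x_1,x_2,x_3$, all three coincide.

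Now $h^j_{ab}h^j_{ba}$ is a product of a nonzero linear form in $\gamma'_a$ and one in $\gamma'_b$. By (18), block $n(a)$ of $\pi_{2,b}$ is therefore $\lambda_{ab}$ times that of $\pi_{1,b}$, where $\lambda_{aa}=1$ and $\lambda_{ab}\lambda_{ba}=1$. Equality of the cyclic products gives $\lambda_{ab}\lambda_{bc}\lambda_{ca}=1$. Hence $\lambda_{ab}=\lambda_{a1}/\lambda_{b1}$.

By its definition, $\lambda_{a1}$ depends only on $n(a)$; call it $\nu_{n(a)}$. Then $\pi_{2,b}=\lambda_{b1}^{-1}\nu\,\pi_{1,b}$ for all $b$, and $L_2=\nu L_1$. ∎

## Appendix B: Proof of (8) for $R=2$

Fix $z=x_1$, and choose complements $V_n=\mathbb Cz_n\oplus V_n'$. Put $V'=\bigoplus_nV'_n$ and $L=T_1\cap V'$, so that $T_1=F(z)\oplus L$ and $\dim L=\kappa$. Identify $L$ with the space $L_1$ of Appendix A. Then $\rho_2=\kappa-1$. For generic $u\in L$, we have $L\cap F(u)=\mathbb Cu$, and the image of $L$ in $V'/F(u)$ is connected.

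Let $\mathcal W\subseteq\mathcal V\cap T_1$ be the closure of the set of multiples of the vectors $\mu^{12}x_2$, with $x_2$ generic. Rescaling the blocks of $x_2$ changes $\mu^{12}x_2$ only by a scalar. So $\mathcal W$ is an irreducible cone of dimension $\kappa+1$. It contains a block rescaling of every generic point of $\mathcal V$, so it suffices to prove that $\mathcal W$ is a linear space.

*1) $\mathcal W$ is a graph:* The cone $\mathcal W$ projects densely onto $L$ along $F(z)$. At a generic point it therefore has a nonzero tangent vector $\lambda z\in F(z)$. Then $(\mu^{12})^{-1}\lambda z$ is a flex at $x_2$. By (9) and $\mu^{21}\propto(\mu^{12})^{-1}$, the vector $\lambda$ is constant. So $z$ is tangent to $\mathcal W$ at its generic points, and $\mathcal W+\mathbb Cz=\mathcal W$.

The slice $Y=\{y\in V':z+y\in\mathcal V\}$ is smooth at $0$, with tangent space $L$. Suppose that $u+hz\in\mathcal W$, with $u\in L$ and $h\in\mathbb C^N$. Then $z+\varepsilon(u+hz)\in\mathcal V$, and rescaling the blocks gives

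$$y(\varepsilon)=\varepsilon(1+\varepsilon h)^{-1}u=\varepsilon u-\varepsilon^2hu+\cdots\in Y. \tag{19}$$

Two curves in $Y$ through $0$ with the same velocity have second-order coefficients that differ by an element of $L$. For generic $u$, the vector $h$ is therefore unique up to adding a constant vector. With the normalization $h_1=0$, it is a rational function $h(u)$, homogeneous of degree one. The cone $\mathcal W$ is the closure of $\{u+h(u)z+sz:u\in L,\ s\in\mathbb C\}$. If $h$ has no pole, it is linear and we are done.

*2) There is no pole:* Suppose that $h$ has a pole of order $e\geq1$ along an irreducible hypersurface $f=0$ in $L$. At a generic point $u^0$ of this hypersurface, $c=(f^eh)(u^0)$ is nonzero and has $c_1=0$.

In (19), set $\varepsilon=\tau f(u)^e$ with $\tau$ small, and let $u\to u^0$. Then $y(\varepsilon)\to0$ and $y(\varepsilon)/\varepsilon\to(1+\tau c)^{-1}u^0$. The limit lies in $L$. Expanding in $\tau$ gives $c^ju^0\in L$ for all $j\ge0$.

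So the part of $u^0$ supported on $\mathcal A=\{n:c_n=0\}$ lies in $L$. The set $\mathcal A$ is nonempty and proper. The subspace $L'=(L\cap V_{\mathcal A})\oplus(L\cap V_{\mathcal A^c})$ thus contains the hypersurface, and so has codimension at most one in $L$. For generic $u$ we get $L=L'+\mathbb Cu$. The image of $L$ in $V'/F(u)$ then splits along $\mathcal A$, contradicting connectedness. ∎

## Appendix C: Proof of Lemma 3.0

First note that $\bar T_{1,n}\ne0$ for every $n$. Modulo the other columns of view $n$, including its interference, the projection of $\mathcal V$ is an irreducible cone spanning $d_n+1\ge2$ dimensions. Such a cone is not a line.

Fix all parameters except $x=x_2$. Let $E'$ be the quotient of $V$ by the blockwise span of all columns other than $x$, and let $L\subseteq E'$ be the image of $T_1$. Choose $\mu(x)$ holomorphically, and let $u(x)\in E'$ be the image of $\mu(x)x$. Then $E=E'/F(u)$, and the hypothesis gives

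$$\partial_\xi u=\theta(\xi)+\eta(\xi)u. \tag{20}$$

Here $\theta$ and $\eta$ are local holomorphic one-forms with values in $L$ and $\mathbb C^N$, and $\bar\theta$ maps onto $\bar T_1$. For commuting vector fields $\xi$ and $\xi'$, equality of mixed partial derivatives in (20) yields

$$\eta(\xi)\theta(\xi')-\eta(\xi')\theta(\xi)\in L+F(u). \tag{21}$$

For generic $a\in\bar T_1$, let $T^a$ be the image of $\bar T_1$ in $E/F(a)$. Its components $\mathcal B_1,\dots,\mathcal B_m$ do not depend on the generic choices. Taking $a=\bar\theta(\xi)$ in (21) shows that $\eta(\xi)$ preserves $T^a$. So $\eta(\xi)$ is constant on each $\mathcal B_j$ for generic $\xi$, and hence for all $\xi$.

Fix $\mathcal B=\mathcal B_j$. By (20), the subspace $L_{\mathcal B}+\mathbb Cu_{\mathcal B}(x)$ does not vary with $x$. For $x'$ near $x$, the image of $\mu(x')x'$ in $E_{\mathcal B}$ therefore lies in $\bar T_{1,\mathcal B}$. This image is nonzero for generic $x'$, because all $d_n\ge1$. Adding $x'$ as column $R+1$ annihilates it, so

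$$\rho_{R+1}(\mathcal B)\le\rho_R(\mathcal B)-1. \tag{22}$$

Finally, suppose that $\lambda a_{\mathcal B}\in\bar T_{1,\mathcal B}$. Extend $\lambda$ holomorphically in $a$ and differentiate. This gives $\lambda\bar T_{1,\mathcal B}\subseteq\bar T_{1,\mathcal B}+F(a_{\mathcal B})$. So $\lambda$ preserves the connected space $T^a_{\mathcal B}$ and is constant on $\mathcal B$. Since $a$ has no zero block, $\dim T^a_{\mathcal B}=\rho_R(\mathcal B)-1$. Summing (22) over the components,

$$\rho_{R+1}\le\sum_j\dim T^a_{\mathcal B_j}=\dim T^a\le\rho_R-1.\qquad∎$$
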